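# The optimal efficiency of inversion-free estimation in Gaussian graphical models with symmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Composite likelihood fits a Gaussian graphical model with symmetry without inverting the concentration matrix, at some cost in efficiency. In this article we determine how much of that cost is unavoidable. We consider all estimators, adaptive or randomized, that use the model matrices only through matrix-vector products. The dimension is arbitrary and the condition number is at most $\kappa$. With $k$ rounds of products, the best worst-case efficiency is exactly $\tanh^2\{(2k-1)\alpha\}$, where $\alpha=\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}$. With $m$ products per observation, the best worst-case variance is $1+\Theta(\sqrt\kappa/m)$ times the Cramér–Rao bound. Both limits are attained by weighted composite likelihood equations. On clustered networks, ordinary composite likelihood is minimax among equivariant one-round estimators, yet it is a factor of order $\sqrt\kappa$ worse than an estimator that uses no more products.

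## 1. INTRODUCTION

A Gaussian graphical model with symmetry assigns colours to the vertices and edges of a graph. In the RCON model of Højsgaard and Lauritzen (2008), entries of the concentration matrix with the same colour are equal, so that matrix is a linear combination of fixed generators (Anderson (1970)). The likelihood equations involve its inverse, which is expensive for large networks. Gao and Massam (2012) therefore proposed a penalized composite likelihood, which needs only matrix multiplications. They proved an oracle property in which the Godambe information takes the place of the Fisher information. This leaves open whether the loss of information is a defect of the method or the price of avoiding the inversion.

Efficiency has been studied for many particular estimators. Besag (1977) computed it for composite likelihood on lattices. Forbes and Lauritzen (2015) applied score matching (Hyvärinen (2005)) to RCON models, and Koehler, Heckett and Risteski (2023) related its efficiency to isoperimetry. Stein, Chen and Anitescu (2013) replaced the traces in the score by the random estimates of Hutchinson (1990) and bounded the resulting loss, assuming exact linear solves. Anitescu, Chen and Stein (2017) gave inversion-free equations. To our knowledge, no bound is available that applies to every estimator of a given cost.

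Lower bounds of that generality exist in numerical linear algebra. Braverman et al. (2020), Chewi et al. (2023) and Dereziński, Epperly and Meyer (2026) bound the number of products needed to solve a system, draw one sample or approximate a trace. They do not settle the statistical question. A statistician is handed $n$ exact samples and may use them in the products, and simulating those samples would itself take about $n\sqrt\kappa$ products.

We give two bounds that account for data and computation together. The first is the exact minimax efficiency for each number of rounds. The second is the minimax excess variance for each number of products, up to universal constants. The random rotation and moment matching in our proofs follow Chewi et al. (2023), and the extremal Chebyshev measure is classical for conjugate gradients (Greenbaum (1979)). We combine them with a Gaussian limit experiment in which the spectrum is a nuisance parameter, and with an inequality that bounds the information in each adaptive product.

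Section 2 defines the cost model and the estimator, and proves a general information bound. Section 3 contains the two main theorems. Section 4 treats clustered networks, and Section 5 concludes. Two technical derivations are in the Appendix.

## 2. METHOD

### 2.1 Composite likelihood and its cost

Let $A_0,\dots,A_d$ be symmetric $p\times p$ matrices with $A_1,\dots,A_d$ linearly independent, and let
$$K_\theta=A_0+\sum_{s=1}^d\theta_sA_s .$$
We observe independent $x_1,\dots,x_n\sim N_p(0,\Sigma)$, where $\Sigma=K_\theta^{-1}$. In an RCON model, $A_1,\dots,A_d$ are the indicator matrices of the colour classes, and $A_0$ collects any classes whose values are known. For $\kappa>1$, let $\mathcal M(\kappa,d)$ consist of all such models, of any dimension $p$, with a true parameter for which the spectrum of $K_\theta$ lies in $[1,\kappa]$. Put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=-\log\rho .$$

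A *product* takes a vector $v$ and returns $A_0v,\dots,A_dv$. A *procedure* knows $p,d,\kappa$ and the data, may randomize, and learns about the generators only through at most $N$ products. The number $N$ may depend on $n$ but not on $p$. All other computation is free. A *round* is a batch of products whose vectors are chosen before any of its answers is seen.

The Fisher information is $\mathcal I_{st}=\frac12\operatorname{tr}(\Sigma A_s\Sigma A_t)$. We define the loss, and the risk of a sequence of procedures, by
$$\mathcal L=\frac nd(\hat\theta-\theta)^T\mathcal I(\hat\theta-\theta),\qquad
R=\sup_{b>0}\ \limsup_{n\to\infty}\ \sup_{\mathcal M(\kappa,d)}E\min(\mathcal L,b).$$
The Cramér–Rao bound corresponds to $R=1$, and $1/R$ is the worst-case efficiency.

A procedure is *equivariant* if the law of its output is unchanged when $(A_s,x_i)$ is replaced by $(OA_sO^T,Ox_i)$ for an orthogonal $O$. The estimators constructed below are equivariant. Our lower bounds hold for all procedures over $\mathcal M(\kappa,d)$. Where we restrict the generators to be 0–1 matrices, they hold for equivariant procedures. Some such restriction is needed, because one exact product with $(1,2,4,\dots)^T$ reveals a 0–1 matrix.

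With one vertex class of value $\theta_V$, the negative composite log-likelihood is $\frac12\sum_i(|K_\theta x_i|^2/\theta_V-p\log\theta_V)$. Its stationarity conditions are equivalent to the score matching equations
$$\frac1n\sum_{i=1}^n x_i^TK_\theta A_sx_i=\operatorname{tr}A_s,\qquad s=1,\dots,d. \tag{1}$$
These use one round of $n$ products.

### 2.2 Weighted composite equations

Fix a polynomial $q$ and a subsample of size $n'$, and define
$$\psi_s(\vartheta)=\frac1{n'}\sum_{i}x_i^TK_\vartheta\,q(K_\vartheta)A_sx_i-\hat c_s(\vartheta).$$
Here $\hat c_s(\vartheta)$ is an unbiased estimate of $\operatorname{tr}\{q(K_\vartheta)A_s\}$ built from independent standard normal vectors $z$, called *probes*. It is a sum of a fixed number of averages, each over a number of probes of order at least $n$. The terms are linear combinations of forms $z^T\phi(K_\vartheta)A_s\phi'(K_\vartheta)z$ with fixed polynomials $\phi,\phi'$. A direct calculation gives
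$$E\psi(\vartheta)=H(\vartheta)(\vartheta-\theta),\qquad H_{st}(\vartheta)=\operatorname{tr}\{\Sigma A_tq(K_\vartheta)A_s\}. \tag{2}$$
The equations are thus exactly unbiased for every $q$, in every dimension.

Let $n_0=\lceil n^{2/3}\rceil$. A pilot estimate $\tilde\theta$ solves (1) on $n_0$ observations outside the subsample, with $\operatorname{tr}A_s$ estimated from $n_0$ separate probes. Let $\hat H_{st}$ be the average of $x_i^TA_tq(K_{\tilde\theta})A_sx_i$ over $n_0$ observations of the subsample. The estimator is
$$\hat\theta=\tilde\theta-\hat H^{-1}\psi(\tilde\theta),$$
or $0$ if one of the two linear systems is singular. Only $d\times d$ matrices are inverted.

**Lemma 1.** *Suppose $|\lambda q(\lambda)-1|\le\eta<1$ on $[1,\kappa]$ and $n'/n\to f\in(0,1]$. Suppose also that $\operatorname{cov}\hat c(\theta)\preceq\{v+o(1)\}\mathcal I/n$ uniformly over $\mathcal M(\kappa,d)$. Then*
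$$R\le\frac1{f(1-\eta^2)}+\frac{v}{4(1-\eta)^2}.$$

*Proof.* The estimator commutes with linear reparametrization, so assume $\mathcal I=I_d$. Then $\|A_s\|_F\le\sqrt2\kappa$. For $|\vartheta-\theta|\le1$, the matrices of all the quadratic forms above are therefore bounded and Lipschitz in $\vartheta$ in Frobenius norm, with constants free of $p$. The matrix $H(\vartheta)$ is also Lipschitz. Since $\operatorname{var}(x^TMx)\le2\|M\|_F^2$, all the stochastic orders below are uniform over $\mathcal M(\kappa,d)$.

Work in an eigenbasis of $K_\theta$, with eigenvalues $\lambda_i$. For $e\in\mathbb R^d$, let $\tilde a_{ij}$ be the entries of $\Sigma^{1/2}(\sum e_sA_s)\Sigma^{1/2}$, so that $\sum\tilde a_{ij}^2=2|e|^2$. Put $\omega_{ij}=\{\lambda_iq(\lambda_i)+\lambda_jq(\lambda_j)\}/2$. The symmetric matrix $H=H(\theta)$ and the covariance $V$ of one data term of $\psi(\theta)$ satisfy
$$e^THe=\sum\tilde a_{ij}^2\,\omega_{ij},\qquad e^TVe=2\sum\tilde a_{ij}^2\,\omega_{ij}^2 .$$
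Hence $H\succeq2(1-\eta)I_d$. Since $\omega_{ij}^2\le2\omega_{ij}-(1-\eta^2)$, we obtain the Kantorovich-type inequality
$$H^{-1}VH^{-1}\preceq4H^{-1}-4(1-\eta^2)H^{-2}\preceq(1-\eta^2)^{-1}I_d. \tag{3}$$

For $q\equiv1$ the same formula gives $H\succeq2I_d$, so $\tilde\theta-\theta=O_p(n_0^{-1/2})$. Conditioning on $\tilde\theta$ and using (2),
$$\hat H=H(\tilde\theta)+O_p(n_0^{-1/2}),\qquad
\psi(\tilde\theta)=H(\tilde\theta)(\tilde\theta-\theta)+\psi(\theta)+o_p(n^{-1/2}).$$
As $n_0^{-1}=o(n^{-1/2})$, it follows that $\hat\theta-\theta=-H^{-1}\psi(\theta)+o_p(n^{-1/2})$. The data and the probes are independent, so (3) and the bound on $H$ finish the proof. ∎

### 2.3 An information bound

Fix $n$ and $N$. Let $\nu$ be a probability measure with compact support $S$ in the plane of points $a=(a_0,a_1)$. Suppose that $a_0+\theta_0a_1$ is positive on $S$ and that the ratio of its extreme values is less than $\kappa$. Put
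$$w=(a_0+\theta_0a_1)^{-1},\qquad W=\operatorname{diag}(wI_n,I_N).$$
Let $\mathcal H$ be the space of symmetric $(n+N)\times(n+N)$ matrices of polynomials in $a$ of degree at most $2N$, regarded as functions on $S$. Its norm is $\|F\|^2=\nu\{\operatorname{tr}(FWFW)\}$. Write $F^x$ and $F^z$ for the diagonal blocks of sizes $n$ and $N$.

Let $\tau$ be a finite signed measure on $S$. We say that a family *realizes* $(\nu,\tau)$ if, for each $T$, all large $p$ and $|t|\le T$, it contains commuting symmetric $p\times p$ matrices $B_0,B_1$ with the following properties. Their joint eigenvalues lie in $S$, the empirical law $\nu_{p,t}$ of these eigenvalues tends to $\nu$, and
$$\nu_{p,t}(\operatorname{tr}FW)=\{\nu+p^{-1/2}(\tau_0+t\tau)\}(\operatorname{tr}FW)+o(p^{-1/2}),\qquad F\in\mathcal H. \tag{4}$$
Both limits are uniform in $t$, and the signed measure $\tau_0$ does not depend on $p$ or $t$. Define
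$$\ell(F)=\tau(\operatorname{tr}FW)-\nu(a_1w^2\operatorname{tr}F^x).$$

A space $U$ of polynomial vectors is *reachable* if it is obtained from the constant vectors $\mathbb R^{n+N}$ in at most $N$ steps. Each step chooses $v$ in the current space and adjoins $a_0v$ and $a_1v$. If only $k$ rounds are allowed, we also require the elements of $U$ to have degree at most $k$. Let $U\cdot U\subset\mathcal H$ be the span of the matrices $uv^T+vu^T$ with $u,v\in U$.

**Lemma 2.** *Suppose $(\nu,\tau)$ is realized, and $\ell(F)^2\le J\|F\|^2$ for every reachable $U$ and every $F\in U\cdot U$. Put $R_*=n\,\nu(a_1^2w^2)/J$. Then every procedure with these resources satisfies, for all $c>0$,*
$$\sup_{\mathcal M(\kappa,d)}E\min(\mathcal L,4c^2R_*)\ge\frac{R_*}{1+\pi^2/c^2}.$$
*The supremum may be restricted to direct sums of $d$ rotated members of the family. For equivariant procedures the rotations may be omitted.*

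*Proof.* Multiplying the generators by a constant, and the data by its inverse square root, does not change the problem. So the condition on the ratio places the models below in $\mathcal M(\kappa,d)$ for large $p$.

First let $d=1$. Take $\theta=\theta_0+tp^{-1/2}$ and $A_s=OB_sO^T$, where $O$ is a Haar orthogonal matrix. We may take $B_0,B_1$ diagonal, with joint eigenvalues $a^1,\dots,a^p$.

*Step 1: reduction to inner products.* Write $x_i=O\xi^i$, where the $\xi^i$ are independent of $O$. Add independent standard normal vectors $\xi^{n+1},\dots,\xi^{n+N}$. For a polynomial vector $u$, put $[u]=\sum_iu_i(B_0,B_1)\xi^i$. Let $\xi_l$ collect the $l$th coordinates of all the $\xi^i$, and set
$$G(F)=\sum_{l=1}^p\xi_l^TF(a^l)\xi_l .$$
Then $[u]^T[v]=G(uv^T+vu^T)/2$.

Reveal $O$ gradually. Suppose it is known on a subspace $E$ spanned by vectors $[u]$, with image $E'$. Conditionally it is a uniform isometry from $E^\perp$ to $E'^\perp$. Two operations preserve this description.

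* To reveal $O[u]$, add to $OP_E[u]$ a uniformly directed vector in $E'^\perp$ of length $|P_{E^\perp}[u]|$.
* To reveal $O^Tv$, add to $O^TP_{E'}v$ a uniformly directed vector in $E^\perp$ of length $|P_{E'^\perp}v|$. Its direction may be taken to be that of $P_{E^\perp}\xi^i$, for the next unused $i>n$.

The first operation supplies the data. For a product with $v$, the second gives $O^Tv=[u]$ with $u$ in the current space, and the first then supplies the answers $O[a_0u]$ and $O[a_1u]$. Within a round, apply the second operation to all its vectors before revealing any answer. The degree then rises by at most one per round.

Both operations need only inner products of the vectors $[u]$. So the law of $\hat\theta$ can be reproduced by an observer who builds a reachable space $U$ adaptively and sees only $G$ on $U\cdot U$. Let this observer stop and output $\theta_0$ if the values seen are not consistent inner products.

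*Step 2: the Gaussian limit.* The $\xi_l$ are independent and normal. Their covariances $W_t(a^l)$ are obtained from $W$ by replacing $w$ with $w-tp^{-1/2}a_1w^2+O(p^{-1})$. By (4) and the central limit theorem, the linear functional
$$Z_p(F)=p^{-1/2}G(F)-p^{1/2}\nu(\operatorname{tr}FW)-\tau_0(\operatorname{tr}FW)$$
converges in law to a Gaussian functional with $Z(F)\sim N(t\ell(F),2\|F\|^2)$. Appendix A shows that the convergence holds in total variation. For bounded losses we may therefore replace $Z_p$ by $Z$, uniformly over all observers.

*Step 3: the information in the limit.* By Gram–Schmidt, the observer sees $Z(e_1),Z(e_2),\dots$ for an orthonormal basis of the final space $U\cdot U$, with each $e_i$ determined by the past. Given the past, $Z(e_i)\sim N(t\ell(e_i),2)$. The Fisher information about $t$ is thus $\frac12E\sum_i\ell(e_i)^2\le J/2$.

Put $T=c\sqrt{2/J}$ and give $t$ the prior density $T^{-1}\cos^2(\pi t/2T)$ on $[-T,T]$, whose information is $\pi^2/T^2$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes squared error below by the reciprocal of the sum of the two informations. Apply it to $\hat t=\sqrt p(\hat\theta-\theta_0)$ clipped to $[-T,T]$. This gives
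$$\liminf_{p\to\infty}E\min\{(\hat t-t)^2,4T^2\}\ge\frac{2/J}{1+\pi^2/c^2}.$$
Since $\mathcal I/p\to\nu(a_1^2w^2)/2$, this is the claim for $d=1$.

For general $d$, take a direct sum of $d$ independent copies, with one parameter for each. When one block is considered, the others act as randomization. The loss is the average of the losses $\mathcal L_s$ of the blocks, and $\min(\mathcal L,b)\ge d^{-1}\sum_s\min(\mathcal L_s,b)$. Finally, the risk of an equivariant procedure does not depend on the rotations. ∎

## 3. ASYMPTOTIC PROPERTIES

In both lower bounds we construct examples whose ratio of extreme eigenvalues is exactly $\kappa$. Lemma 2 is applied to the same construction for $\kappa'<\kappa$, and then $\kappa'\uparrow\kappa$.

### 3.1 A bounded number of rounds

**Theorem 1.** *For all $\kappa>1$ and $d,k\ge1$, the smallest risk of a procedure with $k$ rounds is*
$$\coth^2\{(2k-1)\alpha\}.$$
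*The lower bound holds however large $N$ is. For $k=1$ the value is $(\kappa+1)^2/(4\kappa)$.*

*Proof.* Put $j=2k-1$ and $\chi(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$, so that $\chi(0)=\cosh\alpha$. Let $T_j$ be the Chebyshev polynomial, and define $q_*$ of degree $j-1$ by
$$1-\lambda q_*(\lambda)=\eta\,T_j\{\chi(\lambda)\},\qquad \eta=1/\cosh(j\alpha).$$
Note that $(1-\eta^2)^{-1}=\coth^2(j\alpha)$.

*Upper bound.* Use $q=q_*$ and $n'=n-n_0$. Let $\hat c_s$ be the average of $z^Tq_*(K_\vartheta)A_sz$ over $n^2$ probes. In $k$ rounds, apply every word of at most $k$ generators to every observation and probe. Each quadratic form in Section 2.2 is a combination of words of length at most $2k$. It can therefore be evaluated from inner products of these vectors, whatever the value of $\tilde\theta$. Lemma 1 applies with $f=1$ and $v=0$.

*Lower bound.* We first give a criterion. Suppose that a function $Q$ on $S$ satisfies
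$$\tau(f)=0,\qquad \tau(wf)=\nu\{(a_1w-Q)\,wf\} \tag{5}$$
for every polynomial $f$ of degree at most $2k$. Then $\ell(F)=-\nu(Qw\operatorname{tr}F^x)$ on $U\cdot U$. By the Cauchy–Schwarz inequality we may take $J=n\nu(Q^2)$, so that
$$R_*=\nu(a_1^2w^2)/\nu(Q^2). \tag{6}$$

Let $\lambda_0<\dots<\lambda_j$ be the points of $[1,\kappa]$ at which $T_j\circ\chi=\pm1$, and let $\lambda_*$ be any other point of that interval. Put $b_i=\prod_{l\ne i}(\lambda_i-\lambda_l)^{-1}$. These numbers alternate in sign, and $\sum b_iq(\lambda_i)=0$ whenever $\deg q<j$. Let $\nu_0$ give $\lambda_i$ a probability proportional to $\lambda_i|b_i|$, and let $\nu_\epsilon=(1-\epsilon)\nu_0+\epsilon\delta_{\lambda_*}$.

Under $\nu$, let $a_0=\lambda$ have law $\nu_\epsilon$, and let $a_1$ be an independent uniform sign. Take $\theta_0=0$, so that $w=1/\lambda$. Let $Q_\epsilon$ be the projection of $w$ in $L^2(\nu_\epsilon)$ on the polynomials of degree less than $j$, and put $Q=a_1Q_\epsilon$.

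Every function on $S$ can be written as $f_0(\lambda)+a_1f_1(\lambda)$. Define $\tau$ by the divided difference
$$\tau(f)=\gamma\,f_1[\lambda_0,\dots,\lambda_j,\lambda_*].$$
If $f$ is a polynomial of degree at most $2k$, then $\deg f_1\le j$, and so $\tau(f)=0$. Also $wf_1=f_1(0)w+q$ with $\deg q<j$. The two sides of the second equation in (5) are therefore
$$\gamma f_1(0)\,w[\lambda_0,\dots,\lambda_j,\lambda_*]\qquad\text{and}\qquad f_1(0)\,\nu_\epsilon\{(w-Q_\epsilon)w\}.$$
Divided differences of $1/\lambda$ are nonzero, so one choice of $\gamma$ gives (5). The pair $(\nu,\tau)$ is realized by diagonal matrices whose joint multiplicities are within $O(1)$ of $p(\nu+tp^{-1/2}\tau)$.

Now let $\epsilon\to0$. At $\lambda_i$, the residual $w-q_*$ equals $\pm\eta/\lambda_i$ with alternating signs. By the choice of $\nu_0$, it is orthogonal to every polynomial of degree less than $j$. Hence $Q_\epsilon\to q_*$, and $\nu_0(q_*^2)=(1-\eta^2)\nu_0(w^2)$. So (6) tends to $(1-\eta^2)^{-1}$, independently of $n$ and $N$. Letting $c\to\infty$ in Lemma 2 completes the proof. ∎

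### 3.2 A bounded number of products

**Theorem 2.** *Let $\kappa>1$, $d\ge1$, $m>0$, and let $g\ge3$ be an integer. The smallest risk $R_m$ of a procedure with $N\le mn$ satisfies*
$$1+\frac{\rho^{2g}\sqrt\kappa}{96\,m}\ \le\ R_m\ \le\ 1+\frac{C\sqrt\kappa}{m},$$
*where $C$ is a universal constant. The lower bound remains true if the procedure is told the traces of all words of fewer than $g$ generators. For equivariant procedures, it holds already for RCON models on disjoint unions of cycles with known edge value.*

If $3\le g\le\sqrt\kappa$, then $\rho^{2g}\ge2^{-6}$. So for $\kappa\ge9$ the two sides give $R_m-1\asymp\sqrt\kappa/m$. This order cannot be improved by knowing degrees, edge counts or other traces of order below $\sqrt\kappa$.

The lower bound rests on the following inequality, proved in Appendix B. Let $\mu$ be the law of $\lambda=\zeta+\zeta^{-1}$ for $\zeta$ uniform on the unit circle, and let $w=(\rho+\rho^{-1}-\lambda)^{-1}$. For matrices, $|\cdot|$ denotes the Frobenius norm.

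**Lemma 3.** *Let $U$ be obtained from the constant vectors in $N$ steps, each adjoining $\lambda v$ for some $v$ already present. Let $F$ be a principal submatrix of an element of $U\cdot U$, and put $Y=wF-w\,\mu(w^2F)/\mu(w^2)$. Then, everywhere on $[-2,2]$,*
$$|\operatorname{tr}F-\mu(\operatorname{tr}F)|^2\le4N\mu(|F|^2),\qquad|\operatorname{tr}Y|^2\le8N\mu(|Y|^2).$$

*Proof of Theorem 2. Upper bound.* Put $D=\lceil\sqrt\kappa\rceil$. For $l\ge1$ and $y\ge0$, define a polynomial $p_y$ of degree $lD-1$ by
$$1-(\lambda+y^2)p_y(\lambda)=T_{lD}\{\chi(\lambda)\}/T_{lD}\{\chi(-y^2)\}.$$
Since $\alpha\ge2/\sqrt\kappa$, the right side is at most $2e^{-2l}$ in absolute value on $[1,\kappa]$. Let $\phi_l=(2/\pi)\int_0^\infty p_y\,dy$. The identity $\lambda^{-1/2}=(2/\pi)\int_0^\infty(\lambda+y^2)^{-1}dy$ gives $|\sqrt\lambda\,\phi_l(\lambda)-1|\le2e^{-2l}$. Hence
$$|\sqrt{\lambda\lambda'}\,\phi_l(\lambda)\phi_l(\lambda')-1|\le5e^{-2l},\qquad\lambda,\lambda'\in[1,\kappa]. \tag{7}$$
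This also holds for $l=0$, with $\phi_0=0$.

Set $u=m/(8D)$ and $L=\max(1,\lfloor u\rfloor)$. Take $n'=\lfloor\min(1,u)n\rfloor-n_0$ and $q=\phi_L^2$. Then $\eta=5e^{-2L}<0.7$ is admissible in Lemma 1. For the trace we use a multilevel estimate, as in Hallman and Troester (2022):
$$\hat c_s=\sum_{l=1}^L\frac1{M_l}\sum_{i=1}^{M_l}z_{li}^T(\phi_lA_s\phi_l-\phi_{l-1}A_s\phi_{l-1})z_{li},\qquad M_l=\lceil une^{1-l}\rceil,$$
where the polynomials are evaluated at $K_\vartheta$. By (7), in the notation of Lemma 1, the level $l$ matrix at $\vartheta=\theta$ has entries of absolute value at most $10e^{2-2l}|\tilde a_{ij}|$. Therefore
$$\operatorname{cov}\hat c(\theta)\preceq\sum_l\frac{400e^{4-4l}}{M_l}\,\mathcal I\preceq\frac{500}{un}\,\mathcal I .$$
The first term in Lemma 1 is at most $2/u$ if $u<1$, and at most $1+50e^{-4L}$ otherwise. So $R\le1+C'/u$ with a universal $C'$.

It remains to count products. An observation costs at most $2LD$, for a total of at most $2Dun$. A probe at level $l$ costs $lD$, for a total of at most $3Dun+O(1)$. The pilot and $\hat H$ cost $O(n_0)$. The sum is below $8Dun=mn$ for large $n$.

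*Lower bound.* Let $a=(-\lambda,1)$ with $\lambda\sim\mu$, and let $\theta_0=\rho+\rho^{-1}$. Then $w$ is the function in Lemma 3. It equals $w_0=\rho/(1-\rho^2)$ times the Poisson kernel $\sum_{j\in\mathbb Z}\rho^{|j|}\zeta^j$. Define
$$h=2(1-\rho^2)\operatorname{Re}\frac{\zeta^g}{(1-\rho\zeta)^2}.$$
The Fourier coefficients of $h$ vanish at frequencies below $g$, and
$$\mu(|h|)\le2,\qquad\mu(hw)=\frac{2w_0\rho^g}{1-\rho^2},\qquad\mu(w^2)=w_0^2\,\frac{1+\rho^2}{1-\rho^2}. \tag{8}$$
Take $\tau=\gamma h\mu$, with $\gamma$ chosen below.

We show that unions of cycles realize $(\mu,\tau)$. The functions $\operatorname{tr}FW$ lie in the finite-dimensional space $\mathcal F$ spanned by $w$ and the polynomials of degree at most $2N$. Each $f\in\mathcal F$ has geometrically decaying Fourier coefficients $\hat f_j$. If $\mu_j$ is the spectral law of the cycle of length $j$, then
$$(\mu_j-\mu)(f)=2\sum_{i\ge1}\hat f_{ij}.$$
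If this vanishes for all $j\ge g$, Möbius inversion gives $\hat f_j=0$ for all $j\ge g$, and so $\tau(f)=0$. By linear duality, $\tau$ agrees on $\mathcal F$ with a finite combination $\sum_{j\ge g}c_j(\mu_j-\mu)$.

For each $j$ in this combination, take $\lfloor\sqrt p\,(T|c_j|+tc_j)/j\rfloor$ cycles of length $j$. Put all remaining vertices on one long cycle. If $A$ is the adjacency matrix, then $B_0=-A$ and $B_1=I$ satisfy (4). No cycle is shorter than $g$, so $\operatorname{tr}A^i=p\mu(\lambda^i)$ for $i<g$. The disclosed traces thus carry no information about $t$.

We now bound $\ell$. For $F\in U\cdot U$, write $wF^x=wM+Y$ with $M=\mu(w^2F^x)/\mu(w^2)$. Put $\beta=\mu(hw)/\mu(w^2)$. Since $\mu(wY)=0$,
$$\ell(F)=\gamma\mu(h\operatorname{tr}Y)+\gamma\mu(h\operatorname{tr}F^z)-(1-\gamma\beta)\mu(w^2)\operatorname{tr}M,$$
$$\|F\|^2\ge\mu(|Y|^2)+\mu(|F^z|^2)+\mu(w^2)|M|^2 .$$
Apply Lemma 3 to $F^x$ and $F^z$, using $\mu(h)=0$, $\mu(|h|)\le2$ and $|\operatorname{tr}M|\le\sqrt n|M|$. The Cauchy–Schwarz inequality shows that we may take
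$$J=48N\gamma^2+n\mu(w^2)(1-\gamma\beta)^2 .$$
The minimizing $\gamma$ gives $1/J=1/\{n\mu(w^2)\}+\beta^2/(48N)$. By (8),
$$R_*=1+\frac{n}{48N}\,\frac{\mu(hw)^2}{\mu(w^2)}=1+\frac nN\,\frac{\rho^{2g}}{12(1-\rho^4)}.$$
Finally, $1-\rho^4\le8/\sqrt\kappa$ and $N\le mn$. Enlarge $J$ so that $R_*$ equals the stated bound, and let $c\to\infty$ in Lemma 2. ∎

## 4. APPLICATION

We now return to networks made of clusters. Consider RCON models with one vertex class of known value $\theta_V$ and one edge class of unknown value, on graphs that are disjoint unions of complete graphs.

**Theorem 3.** *Let $\kappa\ge2$ be an integer, and restrict $\mathcal M(\kappa,1)$ to these models. The composite likelihood estimator has risk exactly $(\kappa+1)^2/(4\kappa)$. No equivariant one-round procedure has smaller risk, even if it knows the number of edges.*

*Proof.* Equation (1) is linear, and it is $\psi=0$ for the constant $q=2/(\kappa+1)$ with the exact trace. The argument of Lemma 1, with $\eta=(\kappa-1)/(\kappa+1)$ and $v=0$, gives the upper bound. The estimator is equivariant and uses one round, so it remains to prove the lower bound.

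Let $\sigma=(\delta_\kappa+\kappa\delta_{-1})/(\kappa+1)$ be the spectral law of a cluster of size $\kappa+1$. Let $\sigma'=(\delta_1+\delta_{-1})/2$ be that of a single edge. Take $a=(\theta_V,\lambda)$, where
$$\lambda\sim\nu=\epsilon\sigma+\epsilon^2\sigma'+(1-\epsilon-\epsilon^2)\delta_0 .$$
Choose $\theta_0>0$ and $\theta_V$ with $1<\theta_V-\theta_0$ and $\theta_V+\kappa\theta_0<\kappa$.

Exchange $\kappa(\kappa+1)/2$ single edges for one cluster and $\kappa^2-1$ isolated vertices. This preserves the numbers of vertices and edges. The resulting change $\tau_1$ in the eigenvalue counts is a nonzero measure on $\{-1,0,1,\kappa\}$ that annihilates $1,\lambda,\lambda^2$. These three functions and $w$ span all functions on the four points, so $\tau_1(w)\neq0$. Making $\lfloor t\gamma\sqrt p\rfloor$ exchanges realizes $(\nu,\gamma\tau_1)$.

Let $Q$ be the projection of $\lambda w$ on the span of $1$ and $\lambda$. For quadratic $f$, the function $wf$ is a multiple of $w$ plus a linear function. So one choice of $\gamma$ gives (5) with $k=1$. Since $\nu(\lambda)=0$,
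$$\nu(Q^2)=\nu(\lambda w)^2+\nu(\lambda^2w)^2/\nu(\lambda^2).$$
As $\epsilon\to0$, (6) tends to $\sigma(\lambda^2w^2)\sigma(\lambda^2)/\sigma(\lambda^2w)^2$. Now let $w(-1)\to1$ and $w(\kappa)\to1/\kappa$. The limit is $(\kappa+1)(\kappa^2+\kappa)/(2\kappa)^2=(\kappa+1)^2/(4\kappa)$, and Lemma 2 applies. ∎

Composite likelihood spends $n$ products and has risk of order $\kappa$. By Theorem 2 with $m=1$, the same number of products gives risk $O(\sqrt\kappa)$ when spent on long Krylov sequences for a fraction of the sample.

For $\kappa=100$, Theorem 1 gives the following worst-case efficiencies.

| rounds $k$ | 1 | 2 | 3 | 5 | 8 |
|---|---|---|---|---|---|
| optimal efficiency | 0.04 | 0.29 | 0.58 | 0.90 | 0.99 |

## 5. CONCLUSION

The efficiency lost by avoiding matrix inversion is governed by the condition number. For $\kappa\ge9$ and $\epsilon\le1/2$, efficiency $1-\epsilon$ requires of order $\sqrt\kappa\log(1/\epsilon)$ rounds and of order $n\sqrt\kappa/\epsilon$ products. Each requirement is attained, uniformly in the dimension. The lower bounds hold when the nonzero colour classes are known, so they also limit penalized estimators with an oracle property.

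The lower bounds concern access through products, with $p$ large relative to $n$ and $N$. They do not cover methods that read and factorize a sparse matrix. We have not determined the sharp constant in Theorem 2, or the optimal risk when rounds and products are limited simultaneously.

## References

Anderson, T. W. (1970). Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices. In *Essays in Probability and Statistics*, 1–24. University of North Carolina Press.

Anitescu, M., Chen, J. and Stein, M. L. (2017). An inversion-free estimating equations approach for Gaussian process models. *Journal of Computational and Graphical Statistics* **26**, 98–107.

Besag, J. (1977). Efficiency of pseudolikelihood estimation for simple Gaussian fields. *Biometrika* **64**, 616–618.

Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *Conference on Learning Theory*.

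Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra and its Applications* **473**, 261–283.

Gao, X. and Massam, H. (2012). Composite likelihood estimation of sparse Gaussian graphical models with symmetry. arXiv:1208.4275.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik* **33**, 181–194.

Hallman, E. and Troester, D. (2022). A multilevel approach to stochastic trace estimation. *Linear Algebra and its Applications* **638**, 125–149.

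Højsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. *Journal of the Royal Statistical Society, Series B* **70**, 1005–1027.

Hutchinson, M. F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics: Simulation and Computation* **19**, 433–450.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* **6**, 695–709.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *International Conference on Learning Representations*.

Stein, M. L., Chen, J. and Anitescu, M. (2013). Stochastic approximation of score functions for Gaussian processes. *Annals of Applied Statistics* **7**, 1162–1191.

## APPENDIX

### A. Convergence in total variation in Lemma 2

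Put $\bar F_l=(W_t^{1/2}FW_t^{1/2})(a^l)$. The characteristic function of a Gaussian quadratic form gives
$$|Ee^{iZ_p(F)}|=\prod_l\det(I+4\bar F_l^2/p)^{-1/4}\le\prod_l(1+4|\bar F_l|^2/p)^{-1/4}.$$
The space $\mathcal H$ is finite-dimensional, and its norm is definite because $S$ is the support of $\nu$. So there is a constant $C_0$ such that, for large $p$ and all $F$,
$$\max_l|\bar F_l|^2\le C_0\|F\|^2,\qquad p^{-1}\sum_l|\bar F_l|^2\ge\|F\|^2/2 .$$
At least $p/(4C_0)$ indices therefore satisfy $|\bar F_l|^2\ge\|F\|^2/4$. Hence
$$|Ee^{iZ_p(F)}|\le(1+\|F\|^2/p)^{-p/(16C_0)}.$$
This bound decreases in $p$ and is integrable over $\mathcal H$ for large $p$. By dominated convergence and Fourier inversion the densities converge, and Scheffé's lemma gives convergence in total variation.

### B. Proof of Lemma 3

**The rank of a divided difference.** For a matrix polynomial $P$, put
$$\Delta P(\lambda,y)=\frac{P(\lambda)-P(y)}{\lambda-y}.$$
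Let $\delta(P)$ be the least $r$ such that $\Delta P=L(\lambda)M(y)^T$, with polynomial matrices $L,M$ having $r$ columns. This is the McMillan degree of linear systems theory. It does not increase on passing to a submatrix, and it is invariant under transposition because $\Delta P(\lambda,y)=\Delta P(y,\lambda)$. It is subadditive under products, because
$$\Delta(P_1P_2)=P_1(\lambda)\Delta P_2+\Delta P_1\,P_2(y).$$

Let $v_1,\dots,v_N$ be the vectors chosen in the construction of $U$. We have $\Delta(\lambda v)=v(\lambda)+y\Delta v$. By induction, $\Delta u(\cdot,y)$ lies in the span of $v_1,\dots,v_N$ for every $u\in U$. So a matrix $P$ whose columns form a basis of $U$ has $\delta(P)\le N$. Elements of $U\cdot U$ have the form $PCP^T$ with $C$ constant. Therefore $\delta(F)\le r:=2N$.

**Passing to the circle.** For a matrix polynomial $P$, write
$$P(\zeta+\zeta^{-1})=\hat P_0+\sum_{j\ge1}\hat P_j(\zeta^j+\zeta^{-j}),\qquad P_+(\zeta)=\sum_{j\ge1}\hat P_j\zeta^{j-1}.$$
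Define polynomials $\pi_i$ and $\pi'_j$, of exact degrees $i$ and $j$, by the generating functions $(1-\lambda s+s^2)^{-1}$ and $(1-s^2)(1-ys+s^2)^{-1}$. Taking the divided difference of
$$1+\sum_{j\ge1}(\zeta^j+\zeta^{-j})s^j=\frac{1-s^2}{1-\lambda s+s^2}$$
gives
$$\Delta P=\sum_{i,j\ge0}\hat P_{i+j+1}\,\pi_i(\lambda)\pi'_j(y).$$
So the block Hankel matrix $(\hat P_{i+j+1})$ has rank $\delta(P)$. Let $\mathsf S$ be the backward shift, $\mathsf Sf=\{f-f(0)\}/\zeta$. The columns of $P_+,\mathsf SP_+,\mathsf S^2P_+,\dots$ are the columns of that Hankel matrix. They therefore span an $\mathsf S$-invariant space $\mathcal V(P)$ of dimension $\delta(P)$.

**A pointwise bound.** Let $\|\cdot\|_2$ denote the $L^2$ norm on the circle. Let $\mathcal V$ be an $\mathsf S$-invariant space of real polynomial vectors, with orthonormal basis $e_1,\dots,e_{r'}$. For $j\ge1$, the $j$th Fourier coefficient of $\sum_i|e_i(\zeta)|^2$ is the trace of $\mathsf S^j$ on $\mathcal V$. This is zero, because $\mathsf S$ is nilpotent there. Hence $\sum_i|e_i(\zeta)|^2=r'$ on the whole circle.

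If a square matrix $X$ has its columns in $\mathcal V$, then $X=\sum_ie_ic_i^T$ with $\|X\|_2^2=\sum_i|c_i|^2$. The Cauchy–Schwarz inequality gives
$$|\operatorname{tr}X(\zeta)|\le\sqrt{r'}\,\|X\|_2 . \tag{9}$$

**The first inequality.** We have $F-\mu(F)=2\operatorname{Re}(\zeta F_+)$ and $\mu(|F|^2)\ge2\|F_+\|_2^2$. Applying (9) to $F_+$ gives the bound $2r\mu(|F|^2)=4N\mu(|F|^2)$.

**The second inequality.** Let $\theta_0=\rho+\rho^{-1}$ and write $\Delta F=L(\lambda)M(y)^T$ with $r$ columns. Put $P(\lambda)=L(\lambda)M(\theta_0)^T$. Then $wF=wF(\theta_0)-P$, and so
$$Y=w\,\mu(wP)/\mu(w^2)-P .$$
Every term has the right factor $M(\theta_0)^T$, so $\hat Y_0=\mu(Y)$ has rank at most $r$. Second divided differences are symmetric in their arguments, so $\Delta P(\lambda,y)=L(\lambda)\Delta M(y,\theta_0)^T$. Hence $\delta(P)\le r$.

Put $\Phi(\zeta)=\hat Y_0/2+\sum_{j\ge1}\hat Y_j\zeta^j$. Then $Y=2\operatorname{Re}\Phi$ on the circle, and $\mu(|Y|^2)\ge2\|\Phi\|_2^2$. Since $w$ is a multiple of the Poisson kernel, $\mu(wY)=0$ means $\Phi(\rho)=0$. For some constant matrices $C_1,C_2$,
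$$\Phi=\frac{C_1}{1-\rho\zeta}+\Gamma(\zeta),\qquad\Gamma=C_2-\zeta P_+ .$$
Dividing out the zero at $\rho$ gives
$$\Phi=\frac{\zeta-\rho}{1-\rho\zeta}\,X,\qquad X=(1-\rho^2)\sum_{i\ge0}\rho^i\mathsf S^{i+1}\Gamma-\rho\Gamma .$$
The scalar factor has modulus one on the circle. The columns of $\mathsf SX$ lie in $\mathcal V(P)$, and $X(0)=-\hat Y_0/(2\rho)$ has rank at most $r$. By (9),
$$|\operatorname{tr}\Phi|=|\operatorname{tr}X|\le\sqrt r\,\{|X(0)|+\|\mathsf SX\|_2\}\le\sqrt{2r}\,\|X\|_2=\sqrt{2r}\,\|\Phi\|_2 .$$
Therefore $|\operatorname{tr}Y|^2\le8r\|\Phi\|_2^2\le4r\mu(|Y|^2)=8N\mu(|Y|^2)$. ∎
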